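# A Tight Bound on the Number of Reweighting Rounds in Sparse Unmixing with Separately Concave Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighted ADMM for sparse hyperspectral unmixing refreshes all of its weights at once. For penalties that are concave only in each variable separately, Ozawa's convergence analysis [1] refreshes them one after another. We show that this sequential cost is unavoidable when the penalty is a black box.

Suppose there are $q$ abundances and the penalty is concave in each block of $\beta$ of them. Let $L$ be the smoothness constant of the data term and $\Delta$ the initial gap. Allow a randomized algorithm to evaluate the penalty and all weights at $P$ points per round. The worst-case number of rounds needed to find an $\varepsilon$-stationary point is then of order

$$n=\frac{q}{\beta+\log_2P}\cdot\frac{L\Delta}{\varepsilon^2},$$

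provided that $n$ exceeds an absolute constant and $q\ge 80(\beta+\log_2P)\log_2n$. For $P=1$, incremental ADMM in random order attains this bound. The cyclic order admits no bound in these parameters, even with two variables.

## 1 Introduction

Sparse unmixing explains each pixel of a hyperspectral image by a few spectra from a large dictionary [3]. Sparsity is often promoted by an $\ell_1$ term whose weights are recomputed from the current abundances [4, 5]. In practice every weight is recomputed from the same iterate, so that a whole image is processed in one parallel step.

Ozawa [1, 2] studies this procedure as a linearized ADMM. His analysis in [1] extends to penalties that couple the variables and are concave in each of them. For these penalties the algorithm changes: the variables are updated in turn, each with a weight computed after the previous update. One parallel step thus becomes $q$ dependent steps, where $q$ is the number of abundances. The simultaneous update is viewed there as a cheaper approximation of this incremental one.

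This note asks whether a better analysis, or a different algorithm, could recover the cost of the separable case under the same concavity assumption. It cannot. For a jointly concave penalty, $O(L\Delta/\varepsilon^2)$ simultaneous iterations suffice. For a separately concave black-box penalty, in the range stated above, every method that evaluates the weights at one point per iteration needs order $q$ times as many in the worst case. Evaluating them at $P$ points at once saves a factor of order $\log P$ and no more (Proposition 1).

## 2 Preliminary and related work

Let $\mathbf M\in\mathbb R^{B\times N}$ be the image, $\mathbf S\in\mathbb R^{B\times D}$ the dictionary and $\mathbf X\in\mathbb R^{D\times N}$ the abundance matrix. With $\mathbf x=\mathrm{vec}(\mathbf X)$ and $q=DN$, the problem is

$$\min_{\mathbf x\ge0}\ F(\mathbf x)=f(\mathbf x)+\varphi(\mathbf x),\qquad f(\mathbf x)=\tfrac12\|\mathbf M-\mathbf S\mathbf X\|_F^2. \tag{1}$$

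Absolute values are omitted because $\mathbf x\ge0$. The *weights* are the partial derivatives $\partial_i\varphi$. Throughout, $K=L\Delta/\varepsilon^2$.

Descent of the augmented Lagrangian is the standard tool for nonconvex ADMM [6], including randomized block selection [7] and reweighting [8]. A rate for a related splitting with a jointly weakly concave term is given in [9]. Random coordinate descent [10] needs $O(qK)$ steps on nonconvex, coordinatewise smooth problems [11], and parallel versions gain under partial separability [12]. Cyclic orders can fail [13] or be polynomially slower than random ones [14]. The note [1] treats a cyclic order and gives no rate.

Carmon et al. [15] proved that $\Omega(K)$ queries are needed for $L$-smooth functions in high dimension. Zhou et al. [16] extended this to $\Omega(K)$ rounds of polynomially many queries. Neither bound contains a factor $q$.

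Following low-dimensional work such as [17], gradient descent was recently shown to be optimal in dimension seven [18], and in dimension six up to logarithms [19]. An earlier bound in dimension $O(\log(1/\varepsilon))$ is reported in [18]. These are the closest results to ours. Replacing each variable of such a fixed-dimensional function by a sum of many variables gives an unconstrained, coordinatewise smooth problem that needs order $qK$ queries. This accounts for the order of our bound when $P=\beta=1$, but it yields only $qK/P$ rounds.

We obtain the sharp order $qK/(\beta+\log_2P)$, and we obtain it within problem (1), with nonnegative weights. The main ingredient is a hard function whose curvatures, summed over all its groups of variables, stay bounded as the number of rounds grows. Its gates are in the spirit of [15], and its recursive reuse of variables is in the spirit of the Klee–Minty cube [20]. The matching parallel algorithm uses speculative computation, an idea known from simulated annealing [21].

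## 3 Complexity analysis of reweighting with separately concave penalties

We first fix the model, then give the upper bounds, and finally construct the hard penalties. All lemmas are proved in Section 4.

### 3.1 Penalties, stationarity and rounds

Let $\beta$ divide $q$, and split the variables into consecutive blocks of size $\beta$.

**Assumption 1.**

1. $\|\mathbf S^\top\mathbf S\|\le L$.
2. $\varphi$ is continuously differentiable on $\mathbb R^q_{\ge0}$, has nonnegative weights, and is concave in each block when the other blocks are fixed.
3. $F(\mathbf 0)-\inf_{\mathbf x\ge0}F(\mathbf x)\le\Delta$.

The concavity assumed in [1] is the case $\beta=1$. Separable concave penalties satisfy item 2 with $\beta=q$ whenever they satisfy it with $\beta=1$.

A point $\mathbf x\ge0$ is *$\varepsilon$-stationary* if $\|\mathbf R(\mathbf x)\|\le\varepsilon$, where, entrywise,

$$\mathbf R(\mathbf x)=\min\big(L\mathbf x,\nabla F(\mathbf x)\big)=L\big(\mathbf x-\max(\mathbf x-\nabla F(\mathbf x)/L,\,0)\big).$$

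The norm of $\mathbf R(\mathbf x)$ is at most that of any subgradient of the constrained objective. Our lower bounds therefore also hold for the subgradient criterion.

A *$P$-parallel method* knows $f$ and all parameters, and may use randomness and unlimited computation. In each *round* it chooses at most $P$ points and receives $\varphi$ and $\nabla\varphi$ at all of them. Let $T^*$ be the least number of rounds after which some such method outputs an $\varepsilon$-stationary point with probability at least $1/2$, on every instance satisfying Assumption 1. A simultaneous iteration is one round, and an incremental sweep is $q$ rounds.

### 3.2 Incremental ADMM and the order of updates

The augmented Lagrangian, for $\mathbf x\ge0$, is

$$\mathcal L(\mathbf x,\mathbf y,\mathbf p)=f(\mathbf y)+\varphi(\mathbf x)+\langle\mathbf p,\mathbf x-\mathbf y\rangle+\tfrac\rho2\|\mathbf x-\mathbf y\|^2 .$$

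The updates of [1], written for a block $I$, are

$$\mathbf x_I\leftarrow\max\big(\mathbf y_I-(\mathbf p_I+\nabla_I\varphi(\mathbf x))/\rho,\ 0\big), \tag{2}$$

$$\mathbf y\leftarrow\arg\min_{\mathbf y}\mathcal L(\mathbf x,\mathbf y,\mathbf p),\qquad \mathbf p\leftarrow\mathbf p+\rho(\mathbf x-\mathbf y). \tag{3}$$

**Algorithm 1** Incremental ADMM in random order

*Initialization:* $\mathbf x^{(0)}=\mathbf y^{(0)}=\mathbf 0$, $\mathbf p^{(0)}=\nabla f(\mathbf 0)$. For $t=0,1,\dots$:

1. Draw a block $I$ uniformly at random.
2. Update $\mathbf x_I$ by (2).
3. Update $\mathbf y$ and $\mathbf p$ by (3).

For $\beta=q$ this is the usual simultaneous algorithm.

**Lemma 1.** Under Assumption 1 with $\rho=4L$, the index $t^*$ of the first $\varepsilon$-stationary iterate of Algorithm 1 satisfies $\mathbb E\,t^*\le16qK/\beta$.

The *cyclic* algorithm of [1] applies (2) to $x_1,\dots,x_q$ in turn and then applies (3). It has no bound of this kind.

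**Lemma 2.** Fix $L,\varepsilon>0$, $\rho\ge2L$ and an integer $T\ge1$. There is an instance of Assumption 1 with $q=2$, $K=15$ and jointly concave $\varphi$ on which the cyclic algorithm, initialized as above, has $\|\mathbf R(\mathbf x^{(t)})\|\ge2\varepsilon$ for all $t\le T$.

Parallel evaluations give a logarithmic gain.

**Lemma 3.** For every $\beta$ and every $P\ge2$, we have $T^*\le1+48qK/\log_2P$.

### 3.3 Hard penalties and the main result

We work first with auxiliary variables $\mathbf v=(\mathbf v_1,\dots,\mathbf v_\nu)$, where $\mathbf v_s\in\mathbb R^m$. We write $\nabla_s$ for the gradient in $\mathbf v_s$. Put $\tau=(1+\sqrt5)/2$, $\Lambda=10^6$ and

$$r_s=(4/3)^s,\qquad a_s=(3/2)^s,\qquad \Delta_s=\Lambda(28\tau^s-27a_s),$$

$$\Gamma_s=150\Lambda\tau^s/r_s,\qquad \kappa_s=400\Lambda\tau^s/r_s^2 .$$

Then $\Delta_s=\Delta_{s-1}+\Delta_{s-2}+3\Lambda a_s$, and $\Gamma_s$ is increasing. Since $9\tau/16<1$, the sum $\kappa=\sum_{s\ge1}\kappa_s$ is finite.

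Let $\theta(t)$ equal $1$ on $[0,1]$, $\cos^2(\pi(t-1)/2)$ on $[1,2]$, and $0$ afterwards. Let

$$h_s(\mathbf u)=\sqrt{r_s^2+\|\mathbf u\|^2},\qquad h(\mathbf v)=\sum_{s\le\nu}h_s(\mathbf v_s).$$

A *key* of level $s$ is a vector $\mathbf b\in\mathbb R^m$ with $\|\mathbf b\|\le4a_s$. It defines a gate and a slope,

$$\lambda_s^{\mathbf b}(\mathbf v)=\theta(\|\mathbf v_s-\mathbf b\|/r_s),\qquad E_s^{\mathbf b}(\mathbf v)=h_s(\mathbf v_s-\mathbf b)-h_s(\mathbf v_s)+4a_s .$$

The point $\mathbf v$ *hits* this key if $\|\mathbf v_s-\mathbf b\|\le2r_s$.

A *puzzle* $H$ of level $s\le\nu$ with key $\mathbf b$ is defined recursively. For $s=1,2$ it is $E_s^{\mathbf b}$. For $s\ge3$, take puzzles $H'$ and $H''$ of levels $s-1$ and $s-2$. Let $\mathbf b',\mathbf b''$ be their keys and $\lambda',\lambda''$ the gates of these keys. Set

$$J=(1-\lambda'')(H''+2\Lambda a_s)+\lambda''E_s^{\mathbf b}, \tag{4}$$

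$$H=(1-\lambda')(H'+\Delta_{s-2}+3\Lambda a_s)+\lambda'J. \tag{5}$$

Thus $H''$ is visible only at points that hit $\mathbf b'$. The slope toward $\mathbf b$ is visible only at points that hit both $\mathbf b'$ and $\mathbf b''$. In a *random puzzle*, all keys in the recursion are independent and uniform in their balls.

**Lemma 4.** Every puzzle $H$ of level $s$ has the following properties.

1. $0\le H\le\Delta_s$.
2. For each $j$, $\|\nabla_jH\|\le\Gamma_j$, and $\nabla_jH$ is $\kappa_j$-Lipschitz in $\mathbf v_j$.
3. If an entry $v_{j,l}$ of $\mathbf v_j$ satisfies $|v_{j,l}|\ge7a_j$, then $\partial(H+h)/\partial v_{j,l}$ has the sign of $v_{j,l}$.

**Lemma 5.** Let $H$ be a puzzle of level $s$. If $\|\nabla_j(H+h)(\mathbf v)\|\le1/2$ for all $j\le s$, then $\mathbf v$ hits the key of $H$.

**Lemma 6.** Let $m\ge12+\log_2P$. Suppose a method queries the value and gradient of a random puzzle of level $s$ at no more than $P$ points per round. The probability that it hits the key within the first $1+\tau^{s-2}/2$ rounds is at most $2^{-11}$.

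The next lemma turns puzzles into unmixing problems. Put $C_0=2^{16}\kappa\Lambda$.

**Lemma 7.** Let $m$ be a multiple of $\beta$, with $4m\nu\le q$ and $C_0m\tau^\nu\le qK$. There are a data term $f$ with $\mathbf S=\sqrt L\,\mathbf I$ and a map $\mathbf x\mapsto\mathbf v(\mathbf x)$ such that every puzzle $H$ of level $\nu$ yields a penalty $\varphi$ with these properties.

1. Assumption 1 holds.
2. $\varphi(\mathbf x)$ and $\nabla\varphi(\mathbf x)$ are determined by $\mathbf x$ and the value and gradient of $H$ at $\mathbf v(\mathbf x)$.
3. If $\mathbf x$ is $\varepsilon$-stationary, then $\mathbf v(\mathbf x)$ hits the key of $H$.

The main result follows.

**Proposition 1.** Put $\ell=\beta+\log_2P$ and $n=qK/\ell$. Then $T^*\le1+96n$. Moreover, there are absolute constants $c,n_0>0$ such that

$$n\ge n_0\quad\text{and}\quad q\ge80\,\ell\log_2n\qquad\Longrightarrow\qquad T^*>cn .$$

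In this range, every $P$-parallel method with at most $cn$ rounds has success probability at most $2^{-11}$ on some instance with $\mathbf S=\sqrt L\,\mathbf I$.

*Proof.* Lemma 1 and Markov's inequality give $T^*\le1+32qK/\beta$. Either $\beta$ or $\log_2P$ is at least $\ell/2$, so Lemma 3 completes the upper bound.

For the lower bound, let $m$ be the least multiple of $\beta$ with $m\ge12+\log_2P$. Then $\ell/2\le m\le13\ell$. Take $n_0=13\tau C_0$, and let $\nu\ge1$ be the largest integer with $C_0m\tau^\nu\le qK$. We have

$$\frac{n}{13\tau C_0}<\tau^\nu\le n .$$

Hence $\nu\le\frac32\log_2n$ and $4m\nu\le78\ell\log_2n\le q$.

Apply Lemma 7 to a random puzzle of level $\nu$. A method for (1) with $T$ rounds becomes a method for the puzzle, whose output we treat as a query in round $T+1$. If $T\le\tau^{\nu-2}/2$, Lemma 6 bounds its average success probability by $2^{-11}$. The same bound then holds for some fixed puzzle. Take $c=1/(26\tau^3C_0)$. □

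For example, fix $K$ and let $q$ grow. A jointly concave penalty needs at most $16K+1$ rounds. With $\beta=1$, the worst case is $\Theta(qK)$ rounds for $P=1$, and $\Theta(qK/\log q)$ rounds for $P$ equal to any fixed positive power of $q$. The lower bound for $P=1$ covers simultaneous ADMM with any rule for choosing $\rho$.

The proposition counts rounds of access to the penalty, not arithmetic. Its constants are far from optimized. The hard penalties are synthetic, so the result limits what the assumption of [1] can guarantee and does not address any particular penalty used in practice.

## 4 Proofs of Lemmas

### 4.1 Proof of Lemma 1

*Proof.* Put $\mathbf e^{(t)}=\mathbf x^{(t)}-\mathbf y^{(t)}$, and let $\mathcal L^{(t)}$ be the Lagrangian at iteration $t$. By (3) and the initialization, $\mathbf p^{(t)}=\nabla f(\mathbf y^{(t)})$ for all $t$. Smoothness of $f$ gives

$$\mathcal L^{(t)}\ge F(\mathbf x^{(t)}),\qquad \|\mathbf e^{(t+1)}\|\le\tfrac14\|\mathbf y^{(t+1)}-\mathbf y^{(t)}\| .$$

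By concavity in the block, (2) minimizes a $\rho$-strongly convex majorant of $\mathcal L$ that is exact at $\mathbf x^{(t)}$. It therefore lowers $\mathcal L$ by at least $\frac\rho2\|\mathbf x^{(t+1)}-\mathbf x^{(t)}\|^2$. The $\mathbf y$ update lowers $\mathcal L$ by at least $\frac\rho2\|\mathbf y^{(t+1)}-\mathbf y^{(t)}\|^2\ge8\rho\|\mathbf e^{(t+1)}\|^2$. The $\mathbf p$ update raises it by $\rho\|\mathbf e^{(t+1)}\|^2$. Since $\mathcal L^{(0)}=F(\mathbf 0)$ and $\mathbf e^{(0)}=\mathbf 0$,

$$\sum_{t\ge0}\big(\|\mathbf x^{(t+1)}-\mathbf x^{(t)}\|^2+\|\mathbf e^{(t)}\|^2\big)\le2\Delta/\rho. \tag{6}$$

Let $\hat{\mathbf x}^{(t)}$ be the result of applying (2) to all blocks simultaneously. Given the past, the mean of $\|\mathbf x^{(t+1)}-\mathbf x^{(t)}\|^2$ is $\frac\beta q\|\hat{\mathbf x}^{(t)}-\mathbf x^{(t)}\|^2$. With $\mathbf Q=\nabla^2f$, every iterate satisfies

$$\mathbf y-(\mathbf p+\nabla\varphi(\mathbf x))/\rho=\mathbf x-\nabla F(\mathbf x)/\rho-(\mathbf I-\mathbf Q/\rho)\mathbf e .$$

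Projection is nonexpansive and $\rho\ge L$, so

$$\|\mathbf R(\mathbf x)\|\le\|\min(\rho\mathbf x,\nabla F(\mathbf x))\|\le\rho\|\hat{\mathbf x}-\mathbf x\|+\rho\|\mathbf e\| .$$

Squaring and using (6),

$$\varepsilon^2\,\mathbb E\,t^*\le\sum_t\mathbb E\|\mathbf R(\mathbf x^{(t)})\|^2\le2\rho^2\cdot\frac q\beta\cdot\frac{2\Delta}\rho=\frac{16qL\Delta}\beta .$$

□

### 4.2 Proof of Lemma 2

*Proof.* Put $A=\varepsilon/L$. Choose $\delta>0$ with $\rho\delta\le\varepsilon$ and $(T+1)\delta\le A$. Let $\zeta$ be a convex function with $\zeta'(u)=\max(-1,\min(1,4u/\delta))$. Define

$$F(\mathbf x)=-(\varepsilon+\rho\delta)(x_1+x_2)-\varepsilon\,\zeta(x_1-x_2-\delta/4)+\frac L2\sum_i(x_i-A)_+^2,$$

together with $f(\mathbf x)=\frac L2\sum_i(x_i-4A)^2$ and $\varphi=F-f$.

The penalty is concave, because $(u-A)_+^2-(u-4A)^2$ is concave in $u$. Also

$$\partial_iF\ge-3\varepsilon+L(x_i-A)_+ .$$

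This gives $\partial_i\varphi\ge\varepsilon-L\min(x_i,A)\ge0$. Integrating it gives $F(\mathbf 0)-\inf F\le15\varepsilon^2/L$.

On $[0,A]^2$ we have

$$\nabla F=\begin{cases}(-\rho\delta,\ -2\varepsilon-\rho\delta)&\text{if }x_1=x_2,\\ (-2\varepsilon-\rho\delta,\ -\rho\delta)&\text{if }x_1-x_2\ge\delta/2.\end{cases}$$

We show by induction that, for $t\le T$, both entries of $\mathbf x^{(t)}$ are equal and at most $t\delta$, and both entries of $\mathbf x^{(t)}-\mathbf y^{(t)}$ equal some $e_t\in[0,\delta/2]$. This holds at $t=0$.

The update of $x_1$ sees $\partial_1F=-\rho\delta$. It therefore increases $x_1$ by

$$d=\delta-(1-L/\rho)e_t\in[\delta/2,\delta].$$

The update of $x_2$ then sees $\partial_2F=-\rho\delta$ and increases $x_2$ by the same $d$. Finally, (3) gives $e_{t+1}=L(d+e_t)/(\rho+L)\in[0,\delta/2]$, which completes the induction.

At each of these iterates, $R_2=-2\varepsilon-\rho\delta$. □

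### 4.3 Proof of Lemma 3

*Proof.* We first describe a sequential process. Put $\delta=\varepsilon/(2L\sqrt q)$ and draw independent uniform indices $i_0,i_1,\dots$ in advance. Start at $\mathbf 0$. At step $t$, let $z_t$ be $R_{i_t}(\mathbf x^{(t)})/(L\delta)$ rounded toward zero, and subtract $\delta z_t$ from entry $i_t$. The iterates remain feasible because $R_i\le Lx_i$.

The definition of $\mathbf R$ gives $z_t\,\partial_{i_t}F\ge L\delta z_t^2$. By Assumption 1, the step lowers $F$ by at least $L\delta^2z_t^2/2$. Hence

$$\sum_tz_t^2\le8qK .$$

Rounding gives $R_{i_t}^2\le2L^2\delta^2(z_t^2+1)=\frac{\varepsilon^2}{2q}(z_t^2+1)$. So the conditional mean of $z_t^2$ is at least $1$ whenever $\|\mathbf R(\mathbf x^{(t)})\|>\varepsilon$. The first $\varepsilon$-stationary index $t^*$ therefore has mean at most $8qK$.

Assign the cost $1+|z_t|$ to step $t$. With probability at least $1/2$ we have $t^*\le16qK$, and then the total cost before $t^*$ is at most $24qK$.

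We now simulate the process in parallel. Let $w=\lfloor\log_4P\rfloor$. Encode an integer $z$ as $|z|$ copies of its sign followed by a stop symbol. Padding with blanks shows that at most $4^w\le P$ finite integer sequences, including the empty one, have cost at most $w$.

In one round, query every point that such a sequence would reach from the current iterate along the indices already drawn. The answers determine the true process until its accumulated cost exceeds $w$. Thus each round either identifies $\mathbf x^{(t^*)}$ or advances the cost by at least $w+1>\frac12\log_2P$. □

### 4.4 Proof of Lemma 4

*Proof.* Direct differentiation shows that a gate $\lambda=\lambda_k^{\mathbf c}$ satisfies

$$\|\nabla\lambda\|=\frac{\pi\sqrt{\lambda(1-\lambda)}}{r_k}\le\frac2{r_k},\qquad\langle\nabla_k\lambda,\mathbf v_k-\mathbf c\rangle\le0, \tag{7}$$

and that $\nabla\lambda$ is $5/r_k^2$-Lipschitz. A slope $E_s^{\mathbf b}$ takes values in $[0,8a_s]$. Its gradient has norm at most $2$ and is $1/r_s$-Lipschitz. This proves items 1 and 2 for slopes, and so for $s=1,2$.

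A puzzle of level $s\ge3$ depends only on $\mathbf v_1,\dots,\mathbf v_s$, and $\nabla_sH=\lambda'\lambda''\nabla_sE_s^{\mathbf b}$. So at every level, $\nabla_sH$ has norm at most $2$ and is $1/r_s$-Lipschitz in $\mathbf v_s$.

Let $s\ge3$ and argue by induction. We have $0\le J\le\Delta_{s-2}+2\Lambda a_s$, and hence $0\le H\le\Delta_s$. Both (4) and (5) have the form

$$W=(1-\lambda)U+\lambda V,\qquad\Lambda a_s\le U-V\le\Delta_s\le74\Lambda\tau^k. \tag{8}$$

Here $k\in\{s-2,s-1\}$, and $U$ is a constant plus a puzzle of level $k$ with some key $\mathbf c$. The gate is $\lambda=\lambda_k^{\mathbf c}$, and $V$ does not depend on $\mathbf v_k$. Therefore

$$\nabla_jW=(1-\lambda)\nabla_jU+\lambda\nabla_jV\quad(j\ne k), \tag{9}$$

$$\nabla_kW=(1-\lambda)\nabla_kU-(U-V)\nabla_k\lambda. \tag{10}$$

For $j\ne k$, the gate does not depend on $\mathbf v_j$, so (9) preserves both bounds of item 2. For $j=k$, (10) gives the norm bound $2+148\Lambda\tau^k/r_k\le\Gamma_k$ and the Lipschitz constant

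$$\frac1{r_k}+\frac4{r_k}+\frac4{r_k}+\frac{370\Lambda\tau^k}{r_k^2}\le\kappa_k .$$

This proves item 2 for $J$ and then for $H$.

For item 3, if $|v_{j,l}|\ge7a_j$, then every gate of level $j$ vanishes near $\mathbf v$. By (9), (10) and induction, $\nabla_j(H+h)(\mathbf v)$ is a convex combination of vectors $\nabla h_j(\mathbf v_j-\mathbf c)$ with $\|\mathbf c\|\le4a_j$. Entry $l$ of each such vector has the sign of $v_{j,l}$. □

### 4.5 Proof of Lemma 5

*Proof.* Put

$$\mu_s=\frac{4r_s^2}{\Lambda^2a_s^2},\qquad\eta_s=2\mu_s\Gamma_s=\frac{1200}\Lambda\Big(\frac{16\tau}{27}\Big)^s .$$

Let $\gamma_1=\gamma_2=0.7$, and $\gamma_s=\gamma_{s-1}-2\eta_s$ for $s\ge3$. Since $16\tau/27<0.96$, we have $2\sum_s\eta_s<57600/\Lambda$, and so $\gamma_s>1/2$. We prove the following stronger statement by induction.

$(\star_s)$ Let $H$ have level $s$ and key $\mathbf b$. Suppose that $\|\nabla_j(H+h)(\mathbf v)\|\le\gamma_s$ for all $j<s$, and that

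$$\langle\nabla_s(H+h)(\mathbf v),\mathbf v_s-\mathbf b\rangle\le\gamma_s\|\mathbf v_s-\mathbf b\| .$$

Then $\|\mathbf v_s-\mathbf b\|\le r_s$.

At any level, $\nabla_s(E_s^{\mathbf b}+h)=\nabla h_s(\mathbf v_s-\mathbf b)$. As $0.7<1/\sqrt2$,

$$\langle\nabla_s(E_s^{\mathbf b}+h),\mathbf v_s-\mathbf b\rangle\le0.7\|\mathbf v_s-\mathbf b\|\quad\Longrightarrow\quad\|\mathbf v_s-\mathbf b\|\le r_s. \tag{11}$$

This proves $(\star_1)$ and $(\star_2)$. Let $s\ge3$, and evaluate all functions at $\mathbf v$.

*Claim.* Let $W$ be as in (8). Suppose that $\|\nabla_j(W+h)\|\le\gamma$ for all $j\le k$, where $\gamma+\eta_s\le\gamma_k$. Then $\|\nabla_j(W-V)\|\le\eta_s$ for all $j\ne k$.

To see this, note that (10) gives $(U-V)\|\nabla\lambda\|\le2+1+\gamma\le4$. By (7) and (8),

$$\min(\lambda,1-\lambda)\le2\lambda(1-\lambda)\le\frac{32r_k^2}{\pi^2\Lambda^2a_s^2}\le\mu_s .$$

By Section 4.4, all partial gradients $\nabla_jU$ and $\nabla_jV$ have norm at most $\Gamma_s$.

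Suppose that $\lambda\le\mu_s$. For $j<k$, (9) gives $\|\nabla_j(U+h)\|\le\gamma+\eta_s\le\gamma_k$. For $j=k$, rewrite (10) as

$$\nabla_kU=\nabla_kW+\lambda\nabla_kU+(U-V)\nabla_k\lambda .$$

By (7), the last term has nonpositive inner product with $\mathbf v_k-\mathbf c$. Hence

$$\langle\nabla_k(U+h),\mathbf v_k-\mathbf c\rangle\le(\gamma+2\mu_s)\|\mathbf v_k-\mathbf c\|\le\gamma_k\|\mathbf v_k-\mathbf c\| .$$

Now $(\star_k)$ gives $\|\mathbf v_k-\mathbf c\|\le r_k$, so $\lambda=1$. This contradicts $\mu_s<1$. Therefore $1-\lambda\le\mu_s$, and (9) proves the claim.

Assume the hypotheses of $(\star_s)$. Apply the claim to $W=H$ with $\gamma=\gamma_s$. It gives $\|\nabla_j(H-J)\|\le\eta_s$ for all $j\ne s-1$. We may then apply it to $W=J$ with $\gamma=\gamma_s+\eta_s$, because $\gamma_s+2\eta_s=\gamma_{s-1}\le\gamma_{s-2}$. Together these give

$$\|\nabla_s(H-E_s^{\mathbf b})\|\le2\eta_s .$$

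Since $\gamma_s+2\eta_s\le0.7$, implication (11) proves $(\star_s)$. □

### 4.6 Proof of Lemma 6

*Proof.* We may fix the random choices of the method and let it run forever, allowing empty rounds. Let $t$ be the number of rounds before the first round that contains a hit of the key, with $t=\infty$ if there is none.

Let $u_1=u_2=1$ and $u_s=u_{s-1}+u_{s-2}$, so that $\tau^{s-2}\le u_s\le2^s$. We prove, for every method, that

$$\mathbb E\min(t,u_s)\ge(1-\xi_s)u_s,\qquad\xi_s=2^{-12}\sum_{j=1}^s2^{-j}. \tag{12}$$

By comparing volumes, a fixed point hits a uniform key of level $s$ with probability at most $2^{-m}(8/9)^{sm}$. Since $(8/9)^{12}<1/4$, a fixed set of $P$ points contains a hit with probability at most $2^{-12}4^{-s}$. This proves (12) for $s=1,2$.

Let $s\ge3$. Let $t'$ count the rounds before the first hit of $\mathbf b'$. Let $t''\ge t'$ count the rounds before the first query that hits both $\mathbf b'$ and $\mathbf b''$. If $t'=\infty$, set $t''-t'=\infty$.

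Near a point that does not hit $\mathbf b'$, the function $H$ is $H'$ plus a known constant. Until its first hit of $\mathbf b'$, the method is therefore a method for $H'$. By induction,

$$\mathbb E\min(t',u_{s-1})\ge(1-\xi_{s-1})u_{s-1}. \tag{13}$$

Now condition on all keys of $H'$. This determines $t'$ and the queries of round $t'+1$, and leaves $H''$ a random puzzle. If $t'<\infty$, define a method for $H''$ by continuing from round $t'+1$ and forwarding only the queries that hit $\mathbf b'$. Near a point that does not hit $\mathbf b''$, we have $J=H''+2\Lambda a_s$. So all answers can be reproduced until a forwarded query hits $\mathbf b''$, and exactly $t''-t'$ rounds precede that hit. By induction,

$$\mathbb E\min(t''-t',u_{s-2})\ge(1-\xi_{s-2})u_{s-2}. \tag{14}$$

Finally, neither $t''$ nor the queries of the first $t''$ rounds depend on $\mathbf b$. The probability of hitting $\mathbf b$ in the first $\min(t'',u_s)$ rounds is thus at most $u_s2^{-12}4^{-s}\le2^{-12}2^{-s}$. Outside this event,

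$$\min(t,u_s)\ge\min(t'',u_s)\ge\min(t',u_{s-1})+\min(t''-t',u_{s-2}).$$

The right side is always at most $u_s$, so (13) and (14) give (12).

Markov's inequality for $u_s-\min(t,u_s)$ now gives $\Pr[t\le u_s/2]\le2\xi_s\le2^{-11}$. □

### 4.7 Proof of Lemma 7

*Proof.* **Spreading the variables.** Put $G=H+h$ and

$$\alpha=\frac{2048\,\kappa m\varepsilon^2}{qL},\qquad\omega_s=\sqrt{\frac L{8\alpha\kappa_s}},\qquad q_s=\Big\lceil\frac{q\kappa_s}{4m\kappa}\Big\rceil .$$

For each level $s$, reserve $2q_s$ groups of $m$ variables, each group a union of blocks. All groups can be disjoint, because $\sum_s2mq_s\le q/2+2m\nu\le q$. Denote the groups of $\mathbf x\in\mathbb R^q$ by $\mathbf x^{s,j,+}$ and $\mathbf x^{s,j,-}$ for $j\le q_s$. Define

$$(\mathbf Z\mathbf x)_s=\omega_s\sum_{j\le q_s}\big(\mathbf x^{s,j,+}-\mathbf x^{s,j,-}\big),\qquad\hat G(\mathbf x)=\alpha G(\mathbf Z\mathbf x).$$

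By Lemma 4, $\nabla_sG$ is $2\kappa_s$-Lipschitz in $\mathbf v_s$. Within any block, the gradient of $\hat G$ is therefore Lipschitz with constant $2\alpha\omega_s^2\kappa_s=L/4$. Also $|\partial_i\hat G|\le\hat\Gamma:=2\alpha\Gamma_\nu\max_s\omega_s$. Since $h$ is minimized at $\mathbf 0$,

$$\hat G(\mathbf 0)-\inf\hat G\le\alpha\Delta_\nu\le28\alpha\Lambda\tau^\nu\le\Delta. \tag{15}$$

**The penalty.** Put

$$A=\max\Big(\frac{16\hat\Gamma}L,\ \frac{9\varepsilon}L,\ \max_{s\le\nu}\frac{28a_s}{\omega_s}\Big),$$

which does not depend on the keys. Fix a concave, nondecreasing $C^1$ function $\sigma:[0,\infty)\to[0,3A/2]$ that is the identity on $[0,A]$, and apply it entrywise. Define

$$\Phi(\mathbf x)=\hat G(\mathbf x)-\frac L8\sum_i(x_i-2A)^2,\qquad\chi(u)=\frac{3L}8\big[(u-A/2)_+^2-(u-2A)^2\big],$$

$$\varphi(\mathbf x)=\Phi(\sigma(\mathbf x))+\sum_i\chi(x_i),\qquad f(\mathbf x)=\frac L2\sum_i(x_i-2A)^2,\qquad\mathbf v(\mathbf x)=\mathbf Z\sigma(\mathbf x).$$

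This $f$ has $\mathbf S=\sqrt L\,\mathbf I$, and item 2 of the lemma is immediate.

The function $\Phi$ is concave in each block. On $[0,3A/2]^q$ it is nondecreasing, since $\partial_i\Phi\ge LA/8-\hat\Gamma\ge0$. Hence $\Phi\circ\sigma$ is nondecreasing and concave in each block. The derivative

$$\chi'(u)=\tfrac{3L}4\big(2A-\min(u,A/2)\big)$$

is nonincreasing and at least $9LA/8$. So $\varphi$ satisfies item 2 of Assumption 1.

If $x_i\ge A$, then

$$\partial_iF\ge9LA/8+L(x_i-2A)\ge LA/8>\varepsilon .$$

Thus every $\varepsilon$-stationary point lies in $[0,A]^q$, and the infimum of $F$ equals its minimum on this cube. On the cube,

$$F(\mathbf x)=\hat G(\mathbf x)+\frac{3L}8\sum_i(x_i-A/2)_+^2. \tag{16}$$

Together with (15), this proves item 1 of the lemma.

**The residual.** Let $\mathbf x\in[0,A]^q$ and $\mathbf v=\mathbf Z\mathbf x$. Fix $s$ and $l$ with $g=\partial G/\partial v_{s,l}\ne0$. Of the $2q_s$ entries that form $v_{s,l}$, half have $\partial_i\hat G=-\alpha\omega_s|g|$. Call these *rising* and the others *falling*. By (16) and $LA/16\ge\hat\Gamma$, we have $|R_i|\ge\alpha\omega_s|g|$ for

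- every rising entry with $x_i\le A/2$, and
- every falling entry with $x_i\ge A/16$.

Suppose that fewer than $q_s/16$ entries are of these two kinds. Then the rising entries sum to more than $15q_sA/32$, and the falling entries sum to less than $q_sA/8$. It follows that

$$\mathrm{sign}(g)\,v_{s,l}<-\omega_sA/4\le-7a_s,$$

which contradicts item 3 of Lemma 4. So there are at least $q_s/16$ such entries. Summing over $l$ gives, for every $s$,

$$\|\mathbf R(\mathbf x)\|^2\ge\frac{q_s}{16}\alpha^2\omega_s^2\|\nabla_sG(\mathbf v)\|^2\ge\frac{q\alpha L}{512\,m\kappa}\|\nabla_sG(\mathbf v)\|^2=4\varepsilon^2\|\nabla_sG(\mathbf v)\|^2 .$$

If $\mathbf x$ is $\varepsilon$-stationary, then $\|\nabla_sG(\mathbf v)\|\le1/2$ for all $s$. Lemma 5 now proves item 3. □

**Remark.** The function $\hat G$ is defined on all of $\mathbb R^q$, is $L$-smooth in each block, and satisfies (15). Moreover, $\|\nabla\hat G\|^2\ge2q_s\alpha^2\omega_s^2\|\nabla_sG\|^2$ for every $s$. Hence the lower bound of Proposition 1 also holds, in the same range, for finding a point with gradient norm at most $\varepsilon$ in unconstrained, blockwise smooth nonconvex minimization.
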